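# Privacy Budgeting When Only the Selected Users Pay

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated selection queries under concentrated geo-privacy in the local model. Each of $n$ users holds time-evolving data and a privacy budget $B$. At every time step, an untrusted analyst wants the cheapest feasible team of users, such as the $k$ nearest neighbors of a point. Existing adaptive budgeting algorithms charge every user for every query, and we show that their error must grow as $\sqrt{m/B}$ over $m$ queries. We ask when the users who are not selected can pay nothing, and prove that this is possible exactly when the feasible teams are the bases of a matroid. The error is then governed by the load $L$, the largest number of correct answers that contain the same user. For nearest neighbor queries, we show that the optimal error is $\Theta(\sqrt{L/B}\,\log^2 n)$ whenever $\log n\le L\le \mathrm{poly}(n)$. The lower bounds hold for arbitrarily interactive protocols.

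## 1 Introduction

Geo-privacy (GP) [CABP13] and its concentrated version (CGP) [LY23] extend differential privacy [DMNS06] to metric spaces, by letting the distinguishability of two inputs grow with their distance. They suit the local model, where users privatize their own data. A typical use is a fleet of taxis whose dispatcher repeatedly asks for the $k$ vehicles closest to a customer. Each driver's budget $B$ must then cover a whole trajectory.

Liang and Yi [LY26] proposed to stretch this budget adaptively. Their iterative elimination algorithms query each user in installments and stop once the user is clearly irrelevant. A privacy filter carries the savings over to later queries. An eliminated user still pays the first installment, however, so a driver pays for all $m$ customers while serving only about $km/n$ of them.

This leads to the following question: *Can a user who is not part of the answer pay nothing at all? If so, for which queries, and how accurately can they then be answered?*

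We consider queries that ask for a minimum-cost team from a public family of teams. A sequence of queries has *load* $L$ if no user is in more than $L$ of the correct answers. We want every query to be answered with an error that depends on $L$ rather than $m$. The load counts exact wins only: a user may lose by a negligible margin many times, and must still have budget left for the one query that needs it.

Our answer has four components:

1. **Users need memory** (Theorem 4.1). Every algorithm in the framework of [LY26] has error $\Omega(\sqrt{m/B})$ for nearest neighbor queries, even at load $1$.
2. **An algorithm for matroids** (Theorem 4.3). If the teams are the bases of a matroid, then after a one-time deposit a user is charged only when it is output. The error per team member is $O(\sqrt{(L+\log n)/B}\,\log n\log(nL))$, simultaneously for all queries.
3. **Impossibility for every other family** (Theorem 5.3). For any other family of teams, every local protocol has error $\Omega(\sqrt{m/B})$ at load $1$. Splitting the budget evenly is then optimal up to a factor depending only on the family.
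4. **A matching lower bound** (Theorem 5.4). Every local protocol for nearest neighbor queries has error $\Omega(\sqrt{L/B}\,\log^2 n)$.

For example, a sequence of $n-1$ nearest neighbor queries with distinct answers can be answered with error $O(\log^{2.5}n/\sqrt B)$, while the framework of [LY26] requires $\Omega(\sqrt{n/B})$ in the worst case. The last component is the most involved. It shows that the error must grow as $\log^2 n$, although the Gaussian mechanism answers a single query with error $O(\sqrt{(\log n)/B})$.

Section 6 gives applications. Our results are theoretical, and we have not optimized constants. Proofs not given in the main text are in the Appendix.

## 2 Related Work

Privacy filters were introduced in [RRUV16], extended to Rényi divergences and individual accounting in [FZ21], and to metric spaces in [LY26]. We use the last of these as a black box.

Paying only for positive answers is the idea of the sparse vector technique (SVT) [DNRRV09]. It has been refined to per-individual charging [KMS21] and to target charging [CL23], where top-$k$ selection is analyzed by sweeping a threshold. Recently, [LCC+26] combined target charging with individual filters. Individual filters were applied to nearest neighbor prediction in [ZZGW23]. These works concern a trusted curator. They bound the privacy loss by the hits that the private algorithm produces, or by the queries to which an individual is relevant. For a perpetual runner-up, either count can be $\Theta(m)$ at load $1$. Our task is to steer the hits so that each user receives few, and to find the price of doing so. Under GP, [LY23] used SVT to find nearest points within one user's tuple.

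We borrow several other ideas. The reduction of an interactive pure mechanism to one randomized bit is due to Vadhan and Wang [VW21]; see [HST+23] for filters over interactive mechanisms. Preferring lightly loaded users, and the halving argument that analyzes this rule, come from online load balancing [ANR95]. Price sweeps over matroids are familiar from auctions [BdVSV11], and Milgrom and Segal [MS20] relate clock auctions to a non-quantitative notion of privacy. Our lower bounds use the Hellinger identities of [BJKS04], and the hard instance in Theorem 5.3 is a form of set disjointness. Privacy and communication complexity were connected in [MMP+10]. To our knowledge, neither the matroid characterization nor tight bounds in terms of the load were known.

## 3 Preliminaries

### 3.1 Definitions, Notation and Mechanisms

Let $D_\eta$ denote the Rényi divergence of order $\eta$. A mechanism $M$ on a metric space is *$\varepsilon$-GP* if $D_\infty(M(x)\|M(x'))\le\varepsilon\,\mathrm{dist}(x,x')$ for all $x,x'$. It is *$\rho$-CGP* if $D_\eta(M(x)\|M(x'))\le\eta\rho\,\mathrm{dist}(x,x')^2$ for all $x,x'$ and all $\eta>1$. In the latter case, the KL divergence is at most $\rho\,\mathrm{dist}(x,x')^2$.

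**Lemma 3.1** ([LY23]; [LY26, Theorems 4.3 and 4.4]). *An $\varepsilon$-GP mechanism is $(\varepsilon^2/2)$-CGP. If mechanisms and their CGP parameters are chosen adaptively, and the parameters always sum to at most $B$, then the composition is $B$-CGP.*

User $i\in[n]$ holds $x_i\in U_1\times U_2\times\cdots$, with the metric $\mathrm{dist}_\infty(x,x')=\sup_t\mathrm{dist}_t(x(t),x'(t))$. In a *protocol*, the analyst and the users exchange messages. The analyst's coins are part of the transcript, while users may have private coins and memory. Protocols are online: messages sent during query $t$ depend only on components $1,\dots,t$, and query $t$ is answered before the next one begins. A protocol is *$B$-CGP* if, for each $i$ and any fixed data of the other users, the map from $x_i$ to the transcript is $B$-CGP.

As in [LY26], messages have densities, which we take to be jointly measurable. Each query ends almost surely after finitely many messages. Grouping the messages by sender, the transcript $\pi$ up to the end of query $t$ has a density
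$$p_t(\pi\mid x)=\prod_{i\in[n]}q_{i,t}\big(\pi\mid x_i(1),\dots,x_i(t)\big)\tag{1}$$
with respect to a data-independent measure.

### 3.2 Selection Queries and Load

Query $t$ consists of a group $G_t\subseteq[n]$, a nonempty family $\mathcal T_t$ of subsets of $G_t$ of a common size $k\ge1$ (the *teams*), and a $1$-Lipschitz function $\phi_t:U_t\to[0,\infty)$. User $i$ has cost $v_i=\phi_t(x_i(t))$. A team is *optimal* if its total cost is minimum. In the $k$NN query, every $k$-subset is a team and $\phi_t$ is the distance to a query point.

The *error* of a team is its total cost minus the optimum. Following the $k$NN guarantee of [LY26], a team has *rank error* at most $\alpha$ if, for every $r\le k$, its $r$-th cheapest member costs at most $\alpha$ more than the $r$-th cheapest member of an optimal team. This implies error at most $k\alpha$.

**Definition 1.** A sequence of queries has *load at most $L$* on an input if one can pick an optimal team for each query so that no user is picked more than $L$ times. A protocol is *$\alpha$-accurate at load $L$* if, whenever the first $t$ queries have load at most $L$, its $t$-th answer has error at most $\alpha$ with probability at least $2/3$.

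Here $L$ is a positive integer. A sequence of load at most $L$ has at most $nL$ queries.

We write $\mathrm{rk}$ for the rank function of a matroid and use the following standard facts [Sch03, Chapters 39 and 40].

**Fact 3.2.**

1. *The greedy algorithm finds an optimal base. For every $y$, the members of cost at most $y$ of an optimal base span all elements of cost at most $y$.*
2. *The complements of the bases of a matroid are the bases of a matroid.*
3. *A nonempty downward-closed family $\mathcal I$ is the family of independent sets of a matroid if and only if, for all $I,I'\in\mathcal I$ with $|I\setminus I'|=1$ and $|I'\setminus I|=2$, some $e\in I'\setminus I$ has $I+e\in\mathcal I$.*

## 4 Charging Only the Selected Users

### 4.1 Filters with Memory

Call a protocol *memoryless* if every message of user $i$ is produced by a CGP mechanism applied to $x_i$ with fresh coins, and the parameters of these mechanisms always sum to at most $B$. This is the framework of [LY26].

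**Theorem 4.1.** *Let $m\le(n-1)L$. If a memoryless protocol for $m$ nearest neighbor queries on the line is $\alpha$-accurate at load $L$, then $\alpha\ge\sqrt{m/(72B)}$.*

*Proof.* Let every query point be $0$. At each time, place one of the users $1,\dots,n-1$ at $2\alpha$, in rotation, and all other users at $4\alpha$. Moving user $n$ to $0$ at time $t$ alone keeps the load at most $L$. It raises the probability that answer $t$ is user $n$ by at least $1/3$. By Pinsker's inequality, the KL divergence from the original transcript through query $t$ to the new one is at least $2/9$. By the chain rule, it is at most $16\alpha^2$ times the expected charge to user $n$ during query $t$ on the original input. Summing over $t$ gives $16\alpha^2B\ge 2m/9$. ∎

We therefore apply the filter to SVT sessions instead of single messages. Fix $\gamma>0$. A *session at scale $z$* holds a secret $\xi\sim\mathrm{Lap}(z/\gamma)$. When *polled* with a threshold $\theta$, the user draws a fresh $\nu\sim\mathrm{Lap}(z/\gamma)$ and answers YES if and only if its current cost $v$ satisfies $v+\xi+\nu\le\theta$. The session persists across queries and closes at its first YES. Opening it is charged
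$$\rho_z:=\frac{9\gamma^2}{2z^2}.$$

**Lemma 4.2.** *Suppose a user communicates only through sessions, which may be opened adaptively and interleaved arbitrarily. If their charges always sum to at most $B$, then the transcript is $B$-CGP for that user.*

We call a poll at scale $z$ *faulty* if the answer is YES although $v>\theta+z$, or NO although $v\le\theta-z$.

### 4.2 Selection via Ascending Prices

Our algorithm raises a price and greedily collects the users who answer YES. It has three further ingredients.

- **Levels.** Users are sorted into $J$ levels by how much they have spent, and higher levels are offered slightly lower prices. A heavily charged user is therefore selected only when it truly beats the lightly charged ones.
- **Scales.** Separating $J$ levels takes a fine scale $w$, at which a YES is expensive. We approach each price through geometrically decreasing scales, so that a user far below the price is caught by a cheap session.
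- **A random shift.** Prices lie on a randomly shifted grid, so the fine scales rarely produce a YES.

For a failure probability $\beta\in(0,1)$, set
$$J=\Big\lceil\log_2\frac{2n}\beta\Big\rceil,\qquad\gamma=2\ln\frac{10n^2LJ}{\beta},\qquad w=17\gamma\sqrt{\frac{L+J}{B}},\qquad Q=\frac B{4J}.$$
Let $\Delta=2^{\lceil\log_2J\rceil}w$, so that $Jw\le\Delta<2Jw$. The *scales* are $\Delta,\Delta/2,\dots,w$. There are at most $J$ of them, and $\rho_w\le Q$.

**Algorithm 1: Matroid Selection via Ascending Prices**

Initially, every user has level $0$ and opens one session at each scale. This is the *deposit*. For each query:

1. Set $S\gets\emptyset$ and draw $\omega$ uniformly from $[0,\Delta)$.
2. For $\tau=\omega,\ \omega+\Delta,\ \omega+2\Delta,\dots$, until $S$ is a base:
   - For $\ell=0,\dots,J-1$, with $\tau_\ell:=\tau-2\ell w$:
     - For $z=\Delta,\Delta/2,\dots,w$:
       - Go through the level-$\ell$ users of $G_t$ one at a time. If user $i$ is not spanned by $S$, poll its scale-$z$ session with threshold $\tau_\ell-z$. On YES, add $i$ to $S$, and let $i$ open a new session at scale $z$.
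3. Output $S$.
4. Move a user up one level if its charges since entering its current level, excluding the deposit, have reached $Q$. If some user reaches level $J$, abort, and answer later queries arbitrarily.

**Theorem 4.3.** *Suppose each $\mathcal T_t$ is the family of bases of a matroid. The queries may be chosen adaptively. Algorithm 1 is $B$-CGP on all inputs, and apart from a deposit of at most $B/(3J)$, it charges a user only when that user is output. With probability at least $1-\beta$, for every $t$ such that the first $t$ queries have load at most $L$, the $t$-th answer has rank error at most*
$$4Jw=O\left(\sqrt{\frac{L+\log(n/\beta)}{B}}\cdot\log\frac n\beta\cdot\log\frac{nL}\beta\right).$$

The key step bounds the charges to a level by the true winners at that level or above.

**Lemma 4.4.** *Fix a query, together with the costs and levels at its start. Let $o_\ell$ be the smallest number of users of level at least $\ell$ in an optimal team. There is a function $K_\ell(\omega)\ge0$ with $\mathbb E\,K_\ell(\omega)\le Q\,o_\ell/(2L)$ for which the following holds. If no poll of the query is faulty, then the level-$\ell$ users are charged at most $K_\ell(\omega)$ in total, and the output has rank error at most $4Jw$.*

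Each user is a true winner at most $L$ times. The expected number of users who ever reach a level therefore halves from one level to the next.

## 5 Lower Bounds

Throughout this section, $U_t=\mathbb R$ and $\phi_t=|\cdot|$, and the queries are fixed in advance. Protocols may use arbitrary interaction and memory.

### 5.1 Technical Lemmas

Let $F_t(x):=\sqrt{p_t(\cdot\mid x)}$, a unit vector in $L^2$. The Hellinger distance $\|F_t(x)-F_t(x')\|$ is at least the total variation distance, and its square is at most the KL divergence.

**Lemma 5.1** ([BJKS04]). *Let $y,y'$ be obtained from inputs $x,x'$ by swapping, for some set of users, their data in $x$ with their data in $x'$. Then, with $F=F_t$, we have $F(y)F(y')=F(x)F(x')$ pointwise, and*
$$\|F(y)-F(y')\|=\|F(x)-F(x')\|,\qquad\|F(x)-F(y)\|^2\le2\|F(x)-F(x')\|^2.$$

*Proof.* By (1), we can write $F(x)=ab$, $F(x')=a'b'$, $F(y)=a'b$ and $F(y')=ab'$. This gives both identities. Moreover,
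$$\langle F(x),F(y)\rangle+1\ge\int aa'(b^2+b'^2)\ge2\langle F(x),F(x')\rangle,$$
which rearranges to the inequality. ∎

A general protocol need not keep an account of charges. The next lemma supplies one, in the form of Fisher information.

**Lemma 5.2.** *Every $B$-CGP protocol for $m$ queries can be replaced by a $B$-CGP protocol, within total variation distance $0.01$ on every input, with the following properties. For almost every $\pi$, $F_t(x)(\pi)$ is smooth in $x$. The* exposure
$$I_{i,t}(x):=\Big\|\frac{\partial F_t(x)}{\partial x_i(t)}\Big\|^2$$
*depends only on the data up to time $t$, and $\sum_{t\le m}I_{i,t}(x)\le B$ for all $i$ and $x$.*

We assume from now on that this replacement has been made, so accuracy holds with probability at least $0.65$. Exposures are deterministic functions of the input. We can thus build a hard input one time step at a time, and the result is a fixed input that does not depend on the protocol's coins.

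### 5.2 Families That Are Not Matroids

**Theorem 5.3.** *Let $\mathcal T$ be a nonempty family of $k$-subsets of a set $E$ that is not the family of bases of a matroid, and let $n\ge m|E|$. There are $m$ queries, each a copy of $\mathcal T$ on some group of users, for which every $B$-CGP protocol that is $\alpha$-accurate at load $1$ has $\alpha\ge\frac1{40}\sqrt{m/B}$. If the output is only required to cost at most $C\cdot\mathrm{OPT}+\alpha$ for some $C\ge1$, then $\alpha\ge\frac1{40C}\sqrt{m/B}$.*

The reason is that every such family contains a contest between one user and a pair of users who are useful only together. To rule out the pair, the analyst has to learn which of the two is expensive. The pair then pays in every query, although it never wins.

### 5.3 Nearest Neighbor Queries

**Theorem 5.4.** *There is an absolute constant $c>0$ such that, for all sufficiently large $n$ and all $L\ge1$, every $B$-CGP protocol for $nL$ nearest neighbor queries that is $\alpha$-accurate at load $L$ has*
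$$\alpha\ge c\sqrt{L/B}\,\log^2n.$$
*This holds even if accuracy is required only when all locations lie in $[0,3\alpha]$.*

The proof has three steps. The first shows that, when exposures are small, a few users can be moved a long way almost unnoticed.

**Lemma 5.5.** *Let $F:[0,w]^A\to L^2$ be a restriction of $F_t$ in which the coordinates $a\in A$ translate disjoint sets of users at time $t$. Suppose $\sum_a\|\partial_aF\|^2\le V$ throughout the box. Then for every $\kappa>0$ there is a point $u$ of the box, with at least $\lfloor e^{-\kappa}|A|\rfloor$ coordinates equal to $w$, such that*
$$\|F(u)-F(0)\|\le16w\sqrt V/\kappa.$$

The second step concerns a single query. Fix the data before time $t$. Let $P_1,\dots,P_s$ be sets of $N$ pairs of users each, with all pairs disjoint. A *configuration* $y$ gives each pair $a$ a *depth* $y_a\in[0,3\alpha]$ and places both of its members at $3\alpha-y_a$ at time $t$. All other users are placed at $3\alpha$. The members of a deepest pair are then nearest neighbors.

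**Lemma 5.6.** *Let $s\ge2$ and $N\ge(s+1)^2$, and let $W_1,\dots,W_s>0$ satisfy $W_{j+1}\ge16W_j$. Suppose that in every configuration, answer $t$ has error at most $\alpha$ with probability at least $0.65$. Then there are a configuration $y$ and an index $h$ such that $P_h$ contains a deepest pair of $y$ and*
$$\sum_{j=1}^sW_j\sum_{a\in P_j}\sum_{i\in a}I_{i,t}(y)\ge VW_h,\qquad\text{where }V:=\frac{s\ln^2N}{10^{9}\,\alpha^2}.$$

The third step applies Lemma 5.6 repeatedly with $s,\ln N=\Theta(\log n)$, giving larger weights to users who have already been exposed more. One member of each pair absorbs the pair's wins and is retired, while the other keeps its exposure and has no wins. A potential argument shows that some user accumulates exposure $\Omega(sLV)=\Omega(L\log^4n/\alpha^2)$, which cannot exceed $B$.

## 6 Applications

### 6.1 $k$ Nearest Neighbors Query

**Corollary 6.1.** *Let $k\le n^{0.99}$ and $\log n\le L\le n^{O(1)}$. For $k$NN queries in $\mathbb R^d$ at load $L$, the optimal rank error of a $B$-CGP protocol is $\Theta(\sqrt{L/B}\,\log^2n)$, in every dimension $d$.*

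*Proof.* The upper bound is Theorem 4.3 with $\beta=1/n$. For the lower bound, a $k$NN protocol with rank error $\alpha$ solves the problem of Theorem 5.4 for $n'=\lfloor n/k\rfloor$ users, as follows. Translate their locations to $[2\alpha,5\alpha]$, and simulate the remaining users publicly. At each time, put $k-1$ simulated users at $0$ and the rest at $7\alpha$, switching to a new set of $k-1$ after every $L$ queries. The load remains at most $L$. A team of rank error at most $\alpha$ consists of the users at $0$ and one original user within $\alpha$ of the nearest. ∎

### 6.2 Constrained Teams

Theorem 4.3 also covers teams with quotas per category, teams that can be matched to a list of tasks, and spanning trees whose edges are held by the users. Theorem 5.3 applies to shortest paths and to perfect matchings whose edges are held by the users, already in a $4$-cycle. There is no intermediate behavior.

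**Corollary 6.2.** *Fix a family $\mathcal T$ of $k$-subsets of $E$, and consider $m\ge2$ copies of it among $n=m|E|$ users. The optimal worst-case error at load $1$ is $O(\log^{2.5}m/\sqrt B)$ if $\mathcal T$ is the family of bases of a matroid, and $\Theta(\sqrt{m/B})$ otherwise. The constants depend only on $\mathcal T$.*

*Proof.* Apply Theorems 4.3 and 5.3. For the remaining upper bound, every user releases each of its costs with Gaussian noise of variance $m/(2B)$, and the analyst optimizes the noisy costs. ∎

**Remark.** For $L<\log n$, our upper and lower bounds for $k$NN differ by a factor of $O(\sqrt{(\log n)/L})$, which we leave open. Algorithm 1 also polls users sequentially, and the number of prices it tries grows with the costs. We do not know how few rounds of interaction suffice for the same error.

## A Missing proofs

### A.1 Proof for Lemma 4.2

Fix two inputs $x,x'$ of the user at distance $d\in(0,\infty)$. Consider a session at scale $z$ and let $\varepsilon=3\gamma d/z$. For a history $H$ of polls and answers, let $p(H)$ and $p'(H)$ be the probabilities of those answers to those polls under $x$ and $x'$.

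Every cost changes by at most $d$ between the two inputs. Increasing $\xi$ by $d$ therefore preserves each NO, and then decreasing the last $\nu$ by $2d$ preserves a final YES. Hence $p\le e^\varepsilon p'$, and symmetrically $p'\le e^\varepsilon p$.

Following [VW21], define
$$a=\frac{e^\varepsilon p-p'}{e^\varepsilon-1},\qquad a'=\frac{e^\varepsilon p'-p}{e^\varepsilon-1}.$$
These functions are nonnegative and equal $1$ on the empty history. They inherit from $p$ and $p'$ the property that their values on the two answers to a new poll sum to their value on $H$. So each describes an interactive strategy, and
$$p=\frac{e^\varepsilon a+a'}{e^\varepsilon+1},\qquad p'=\frac{a+e^\varepsilon a'}{e^\varepsilon+1}.$$

The session can thus be simulated from one randomized-response bit, drawn when it is opened, that selects $a$ or $a'$. On the space $\{x,x'\}$ this bit is $(3\gamma/z)$-GP, and hence $\rho_z$-CGP. The analyst, the other users and the simulators together access the input only through these bits. Lemma 3.1 and post-processing give the bound for every finite prefix of the transcript. The bound for the whole transcript follows because Rényi divergence is continuous along increasing $\sigma$-algebras [vEH14]. ∎

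### A.2 Proof for Lemma 4.4

Call one execution of the innermost step a *pass* $(\tau,\ell,z)$. If no poll is faulty, then:

- **(a)** every user added in the pass has cost at most $\tau_\ell$;
- **(b)** after the pass, $S$ spans every level-$\ell$ user of cost at most $\tau_\ell-2z$.

**Rank error.** Let $v^*$ be the $r$-th smallest cost in an optimal team, and let $\tau$ be the first grid price that is at least $v^*+2Jw$. Then $\tau\le v^*+2Jw+\Delta\le v^*+4Jw$. After price $\tau$, or at termination if that is earlier, $S$ spans all users of cost at most $v^*$ by (b). So $|S|\ge r$ at that point, and by (a) all members of $S$ cost at most $\tau$.

**Charges.** Let $A(y)$ be the set of users in $G_t$ of level below $\ell$ and cost at most $y$. Let $C(y)$ be the set of those of level exactly $\ell$ and cost at most $y$.

At the start of pass $(\tau,\ell,z)$, the set $S$ spans $A(\tau_\ell)$. This follows from (b) at scale $w$, since $\tau_{\ell'}-2w\ge\tau_\ell$ for $\ell'<\ell$.

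The set $S$ also spans $C(\tau_\ell-4z)$. For $z<\Delta$, this is (b) for the preceding pass. For $z=\Delta$, it follows from (b) at the preceding price, and at the first price the set is empty.

By (a), the pass therefore adds at most $f_z(\tau_\ell)$ users, where
$$f_z(y):=\mathrm{rk}\big(A(y)\cup C(y)\big)-\mathrm{rk}\big(A(y)\cup C(y-4z)\big)\ge0.$$
We may thus take
$$K_\ell(\omega):=\sum_z\rho_z\sum_{g\ge0}f_z(\omega+g\Delta-2\ell w).$$

Let $S^*$ be an optimal team attaining $o_\ell$. Order the users by cost, breaking ties in favor of $S^*$. By Fact 3.2(1), the greedy algorithm in this order returns $S^*$. Let $T$ be its output when run only on the users of level at most $\ell$.

A member of $S^*$ is not spanned by its predecessors, so $T$ contains every member of $S^*$ of level below $\ell$. There are $k-o_\ell$ such members and $|T|\le k$. Hence $T$ has at most $o_\ell$ members of level $\ell$.

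The first rank in $f_z(y)$ equals $|T\cap(A(y)\cup C(y))|$, and the second is at least $|T\cap(A(y)\cup C(y-4z))|$. So $f_z(y)$ is at most the number of level-$\ell$ members of $T$ with cost in $(y-4z,y]$. It follows that $\int f_z(y)\,dy\le4z\,o_\ell$, and
$$\mathbb E\,K_\ell(\omega)\le\sum_z\frac{9\gamma^2}{2z^2}\cdot\frac{4z\,o_\ell}{\Delta}\le\frac{36\gamma^2o_\ell}{Jw^2}=\frac{36B\,o_\ell}{289J(L+J)}\le\frac{Q\,o_\ell}{2L}.\qquad∎$$

### A.3 Proof for Theorem 4.3

**Privacy.** The deposit is $\sum_z\rho_z\le\frac43\rho_w\le\frac43Q=B/(3J)$. A user answers YES at most once per query, so it spends less than $Q+\rho_w\le2Q$ at each level. The total is at most $(2J+\frac43)Q\le B$, and Lemma 4.2 applies.

For the rest of the proof, stop the run before the first query that would make the load exceed $L$. At most $nL$ queries remain.

**Faulty polls.** Draw each $\xi$ when its session is first polled. For each triple $(t,i,z)$, at most one $\xi$ is drawn, and it has $|\xi|\ge z/2$ with probability $e^{-\gamma/2}$.

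If $|\xi|<z/2$, a faulty poll must have margin $\mu:=|v-\theta|\ge z$ and $|\nu|\ge\mu/2$. The thresholds for one triple are $\Delta\ge z$ apart. So the probability that some $\nu$ of the triple is this large is at most $2\sum_{j\ge1}e^{-j\gamma/2}\le4e^{-\gamma/2}$.

There are at most $n^2LJ$ triples, so a faulty poll occurs with probability at most $5n^2LJe^{-\gamma/2}=\beta/2$.

**Aborting.** Now also stop the run at its first faulty poll. Let $N_\ell$ be the number of users who reach level $\ell$ in the stopped run. For each query $t$ that is started, let $K_{t,\ell}$ and $o_{t,\ell}$ be as in Lemma 4.4.

Leaving level $\ell$ requires charges of at least $Q$, so $QN_{\ell+1}\le\sum_tK_{t,\ell}$. Since the load is at most $L$, we have $\sum_to_{t,\ell}\le LN_\ell$. Whether query $t$ is started, as well as its matroid, costs and levels, is determined before its shift $\omega$ is drawn. Therefore
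$$Q\,\mathbb EN_{\ell+1}\le\mathbb E\sum_tK_{t,\ell}\le\frac Q{2L}\,\mathbb E\sum_to_{t,\ell}\le\frac Q2\,\mathbb EN_\ell.$$

This gives $\Pr[N_J\ge1]\le n2^{-J}\le\beta/2$. With probability at least $1-\beta$ there is thus neither a faulty poll nor an abort, and Lemma 4.4 bounds the rank error of every answer. ∎

### A.4 Proof for Lemma 5.2

Let each user add independent noise $Z_{i,t}\sim\mathcal N(0,\sigma^2)$ to each component before using it. The result is still a protocol, and (1) still holds. Translation preserves $\mathrm{dist}_\infty$, so the CGP bound holds conditionally on $Z$, and hence after averaging over $Z$. By Pinsker's inequality, the distribution of the transcript changes by at most $\sum_i\sqrt{B/2}\,\mathbb E\|Z_i\|_\infty$ in total variation. This is below $0.01$ for small $\sigma$.

The new density is the convolution in $x$ of the old density $p_t^{\mathrm{old}}$ with the Gaussian density $g_\sigma$. For almost every $\pi$, the integral $\int p_t^{\mathrm{old}}(\pi\mid x')g_{2\sigma}(x')\,dx'$ is finite, since it integrates to $1$ over $\pi$. Every derivative of $g_\sigma(x'-x)$ is bounded by a multiple of $g_{2\sigma}(x')$, locally uniformly in $x$. So the new density is smooth in $x$, and is either everywhere positive or identically zero. Its square root is therefore smooth.

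Let $\pi_t$ be the transcript through query $t$. Differentiating under the integral and applying Jensen's inequality, we get
$$I_{i,t}(x)=\frac{\mathbb E\big[\mathbb E[Z_{i,t}\mid\pi_t]^2\big]}{4\sigma^4}\le\frac{\mathbb E\big[\mathbb E[Z_{i,t}\mid\pi_m]^2\big]}{4\sigma^4}=\Big\|\frac{\partial F_m(x)}{\partial x_i(t)}\Big\|^2.$$

For $u\in\{\pm1\}^m$, moving $x_i$ to $x_i+\epsilon u$ changes $F_m$ by at most $\sqrt B\,\epsilon$ in norm. By Fatou's lemma,
$$\Big\|\sum_tu_t\frac{\partial F_m(x)}{\partial x_i(t)}\Big\|^2\le B.$$
Averaging over $u$ removes the cross terms and proves the claim. ∎

### A.5 Proof for Theorem 5.3

Call a subset of $E$ *sufficient* if it contains a team. The complements of the sufficient sets form a downward-closed family $\mathcal I$. By Fact 3.2(2), it is not the family of independent sets of a matroid. By Fact 3.2(3), there are a set $Y$ and distinct $e_0,e_1,e_2\notin Y$ such that $Y+e_0$ and $Y+e_1+e_2$ are in $\mathcal I$, while $Y+e_0+e_1$ and $Y+e_0+e_2$ are not. With $X=E\setminus(Y+e_0+e_1+e_2)$, this says that

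- $X+e_0$ and $X+e_1+e_2$ are sufficient;
- $X+e_1$ and $X+e_2$ are not.

Let users $1$ and $2$ play $e_1$ and $e_2$ in every query, and let fresh users play the other elements. Put $R=(2C+2)\alpha$. Give cost $0$ to $X$, cost $2\alpha$ to $e_0$, and cost $R$ to $Y$. We will choose the costs $(v_1,v_2)\in[0,R]^2$ at each time so that at least one of them equals $R$.

A team cheaper than $2\alpha$ would then lie in $X+e_1$ or $X+e_2$, which is impossible. So some team inside $X+e_0$ is optimal, and users $1$ and $2$ acquire no load.

Suppose the costs before time $t$ have been chosen in this way, and write $F(v_1,v_2)$ for $F_t$. Every choice at time $t$ has load at most $1$.

- At $(0,0)$, an accurate answer costs at most $\alpha$. It lies in $X+e_1+e_2$, so it contains user $1$.
- At $(R,R)$, an accurate answer costs less than $R$, so it does not contain user $1$.

By Lemma 5.1,
$$\|F(0,R)-F(R,0)\|=\|F(0,0)-F(R,R)\|\ge0.65-0.35=0.3.$$

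Hence $F$ changes by at least $0.15$ along one of the two segments joining $(R,R)$ to $(0,R)$ and to $(R,0)$. At some point of that segment, $I_{1,t}+I_{2,t}\ge(0.15/R)^2$. Choose this point and continue to time $t+1$. In the end, Lemma 5.2 gives $2B\ge m(0.15/R)^2$, and the theorem follows from $R\le4C\alpha$. ∎

### A.6 Proof for Lemma 5.5

We use the Poincaré inequality for the exponential distribution. If $X$ has independent exponential coordinates of rate $\lambda$ and $f$ is bounded and Lipschitz, then
$$\mathrm{Var}f(X)\le4\lambda^{-2}\,\mathbb E|\nabla f(X)|^2.$$
In one dimension, integration by parts gives $\lambda\,\mathbb E(f-f(0))^2=2\,\mathbb E[(f-f(0))f']$, and Cauchy–Schwarz completes the proof. The Efron–Stein inequality extends it to products.

Let $\lambda=\kappa/w$, and let $u$ have coordinates $\min(w,X_a)$. Let $u'$ be an independent copy of $u$. Applying the inequality for each transcript and integrating over transcripts gives
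$$\mathbb E\|F(u)-F(u')\|^2\le8V/\lambda^2.$$
The coordinatewise minimum $u\wedge u'$ takes each coordinate from either $u$ or $u'$. By Lemma 5.1,
$$\big(\mathbb E\|F(u)-F(u\wedge u')\|^2\big)^{1/2}\le4\sqrt V/\lambda.$$

The point $u\wedge u'$ is distributed like $u$, with rate $2\lambda$ in place of $\lambda$. Repeating the step with fresh copies gives a sequence of points converging to $0$. Since $F$ is bounded and continuous, the triangle inequality yields
$$\big(\mathbb E\|F(u)-F(0)\|^2\big)^{1/2}\le\sum_{j\ge0}\frac{4\sqrt V}{2^j\lambda}=\frac{8w\sqrt V}{\kappa}.$$

By Markov's inequality, the required distance bound holds with probability at least $3/4$. The number of coordinates of $u$ equal to $w$ is binomial with mean $e^{-\kappa}|A|$. It is at least the floor of its mean with probability at least $1/2$ [KB80]. Some $u$ therefore has both properties. ∎

### A.7 Proof for Lemma 5.6

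Write $F(y)$ for $F_t$ at configuration $y$, and suppose the conclusion fails. For a pair $a=\{i,i'\}$, we have $\|\partial_aF\|^2\le2(I_{i,t}+I_{i',t})$. So whenever $P_h$ contains a deepest pair of $y$ and $j\ge h$,
$$\sum_{a\in P_j}\|\partial_aF(y)\|^2\le2V\cdot16^{-(j-h)}.\tag{2}$$
Put $w=3\alpha/s$ and $\delta=w\sqrt{2V}/\ln N$.

**Construction.** For $j=1,\dots,s$ in turn, we build a configuration $y^j$ that is supported on $P_j$ and has maximum depth exactly $jw$. We do so in stages
$$0=y^{j,0},\ y^{j,1},\ \dots,\ y^{j,j}=y^j,$$
where $y^{j,h}$ has maximum depth $hw$. Its *front* is the set of pairs of $P_j$ at that depth.

In stage $h$, let the *background* be $b=y^h$ if $h<j$, and $b=0$ if $h=j$. Starting from $b+y^{j,h-1}$, let the pairs in the front of $y^{j,h-1}$ increase their depths by up to $w$. Throughout this box, $P_h$ contains a deepest pair, so (2) applies. Lemma 5.5 with $\kappa=2^{-(j-h)}(\ln N)/4$ gives $y^{j,h}$ such that
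$$\|F(b+y^{j,h})-F(b+y^{j,h-1})\|\le64\cdot2^{-(j-h)}\delta.\tag{3}$$

The values of $\kappa$ over the $j$ stages sum to at most $(\ln N)/2$, and rounding loses at most one pair per stage. So every front has at least $\sqrt N-s\ge1$ pairs, as required.

**The configurations are rarely noticed.** Let $\mathbb P_0$ be the distribution of the transcript at configuration $0$. Define the sets of transcripts
$$E_j=\{\pi:\ F(0)>0\text{ and }F(y^h)\ge0.95\,F(0)\text{ for all }h\le j\},$$
so that $\mathbb P_0(E_0)=1$.

For $h<j$ and $y$ supported on $P_j$, Lemma 5.1 gives $F(y^h+y)F(0)=F(y^h)F(y)$. On $E_{j-1}$, we can therefore remove the background from (3) at the cost of a factor $1/0.95$. Summing over the stages gives
$$\big\|\big(F(y^j)-F(0)\big)\mathbb 1_{E_{j-1}}\big\|\le128\delta/0.95\le135\delta.$$

On $E_{j-1}\setminus E_j$, we have $|F(y^j)-F(0)|\ge0.05\,F(0)$. Hence $\mathbb P_0(E_{j-1}\setminus E_j)\le(2700\delta)^2$. Since $s\delta^2=18\cdot10^{-9}$, we obtain
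$$\mathbb P_0(E_s)\ge1-s(2700\delta)^2>0.86.$$

**Contradiction.** For $j\in\{s-1,s\}$ we have $jw>\alpha$, so an accurate answer at $y^j$ is a member of a pair in $P_j$. Let $O_j$ be the event that the answer is not such a user. Then
$$0.35\ge\int_{E_s\cap O_j}F(y^j)^2\ge0.95^2\,\mathbb P_0(E_s\cap O_j).$$
Every transcript lies in $O_{s-1}$ or $O_s$. So $\mathbb P_0(E_s)\le0.7/0.95^2<0.78$, a contradiction. ∎

### A.8 Proof for Theorem 5.4

Let $s$ be the largest integer with $16^{4s+1}\le n$, and assume $s\ge2$. Put $N=16^s$ and $M_j=16^{3s+1-j}$ for $0\le j\le2s+1$. Let $V$ be as in Lemma 5.6. It suffices to show that $VL<24B/s$, since this gives $\alpha=\Omega(s^2\sqrt{L/B})$. Suppose instead that
$$VL\ge24B/s.\tag{4}$$

We build an input in epochs. Users are initially *live*. Between epochs, every past query has a designated nearest neighbor who is *retired*, and each retired user is designated at most $L$ times. A user's *score* is its total exposure so far, which lies in $[0,B]$ by Lemma 5.2. Define the potential
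$$\Phi=\sum_{j=1}^{2s}\big(\text{average of the }M_j\text{ largest scores of live users}\big)\in[0,2sB].$$

We show that an epoch retires at most $M_1/2$ users and increases $\Phi$ by at least $1.5B/s$, provided that at least $M_0$ users are live. Since $n\ge M_0+s^2M_1$, we can run $2s^2$ epochs. Then $\Phi\ge3sB$, which is a contradiction.

**Choosing the bands.** At the start of an epoch, rank the live users by decreasing score. Let $b_j$ be the score at rank $M_j$, so that $0\le b_0\le\dots\le b_{2s+1}\le B$. *Band* $j$ consists of the ranks in $(M_{j+1},M_j]$. For $1\le j\le2s$, define
$$d_j=\sum_{h=1}^j16^{-(j-h)}(b_{j+1}-b_{h-1}).$$
Grouping the terms by $r=j-h$ and telescoping gives
$$\sum_jd_j\le\sum_{r\ge0}16^{-r}(r+2)B\le3B.$$
We can therefore choose $s$ of the bands $1,\dots,2s$ with $d_j\le3B/s$. Split each chosen band $j$ into $15M_j/32$ pairs, and give it weight $1/M_j$. The weights of successive chosen bands grow by factors of at least $16$.

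**Running the epoch.** Each query of the epoch will be assigned to a pair. A pair is *full* once it has $L$ queries. At each time, apply Lemma 5.6 to the first $N$ non-full pairs of each chosen band.

In every configuration, one of these non-full pairs is nearest. The load therefore stays at most $L$, and the accuracy hypothesis of the lemma holds. Use the configuration that the lemma provides, and assign the query to a deepest pair in $P_h$.

End the epoch when some chosen band $j$ has $M_j/4$ full pairs. Until then, every chosen band has at least $N$ non-full pairs, because $N\le M_j/16$. In each pair that received a query, retire the member whose score grew less during the epoch, and designate it for that pair's queries. At most half of each band is retired, so at most $M_1/2$ users are retired in total.

**Gain and loss.** Let $f\ge1/4$ be the total weight of the full pairs. By Lemma 5.6, the weighted sum of the score increases in the chosen bands is at least $VLf$. The survivors hold at least half of it.

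Each chosen band has at most $N$ non-full pairs that received a query. So the retired users have total weight at most
$$f+\sum_{j=1}^{2s}N/M_j\le f+1/15\le2f.$$

To bound the new $h$-th average in $\Phi$ from below, start from the old top $M_h$ users. Replace each retired one by a distinct survivor from band $h-1$. There are enough of these, since that band has $15M_h$ users, and each has score at least $b_{h-1}$.

A retired user of band $j$ had old score at most $b_{j+1}$ and appeared only in the averages with $h\le j$. Replacing it costs at most
$$\sum_{h=1}^{j}\frac{b_{j+1}-b_{h-1}}{M_h}=\frac{d_j}{M_j}\le\frac{3B}{s}\cdot\frac1{M_j}.$$
A survivor of band $j$ contributes its score increase to the $j$-th average with weight $1/M_j$. Using (4), the increase in $\Phi$ is therefore at least
$$\frac{VLf}2-2f\cdot\frac{3B}s\ \ge\ \frac{6fB}s\ \ge\ \frac{1.5B}s.\qquad∎$$
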